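# Marginal inference under ambiguous context-free constraints in signed, quantum and fading-memory sequence models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that a sequence model produces a word of length $L$ in a context-free language, for models whose parameters may cancel or whose memory is unbounded. We give a fully polynomial randomized approximation scheme (FPRAS) for the sum of $|f(w)|^p$ over the words of length $L$ of an arbitrary context-free grammar. Here $p\ge 0$ is a fixed rational, and $f$ is an explicitly given weighted automaton with rational or Gaussian rational weights. This covers observable operator models, hidden quantum Markov models and matrix product Born machines. The same algorithm yields an FPRAS for the total variation distance between two hidden Markov models conditioned on a common grammar. It also applies to positive autoregressive models known only through next-symbol queries, given a bound $V$ on the summed variations of their log-probabilities. Its cost is then polynomial in $e^V$, and we show that $2^{\Omega(V)}$ queries can be necessary.

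---

A grammar is a natural way to specify a structured event, such as a well-formed program or a sentence with a prescribed syntax. Such events are often exponentially unlikely under a language model, so plain sampling cannot estimate their probability. Given a context-free grammar (CFG) $G$, a length $L$ in unary and a weight function $F:\Sigma^L\to\mathbb R_{\ge0}$, the *likelihood problem* asks for
$$Z_F=\sum_{w\in L_G\cap\Sigma^L}F(w).$$
Marzouk and de la Higuera (2022) studied this problem when $F$ is a hidden Markov model (HMM). They solved it exactly for unambiguous grammars and gave an FPRAS for polynomially ambiguous ones. They asked about unrestricted ambiguity, and about models other than HMMs, neural ones in particular.

The first question was settled by progress on counting. Following a quasi-polynomial scheme for grammars (Gore et al., 1997) and an FPRAS for automata (Arenas et al., 2021), Meel and de Colnet (2026) gave an FPRAS for $|L_G\cap\Sigma^L|$. Simpler and faster versions have since appeared (arXiv:2612.23540, arXiv:2612.27744). An HMM can be folded into this counting problem by writing its hidden states into the word and encoding probabilities as multiplicities.

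That reduction needs a small state space and nonnegative parameters. Observable operator models (Jaeger, 2000) and quantum models (Glasser et al., 2019) rely on cancellation, and no small HMM can replace them. Consider $F(xy)=(1-\sum_t x_ty_t)^2$ for $x,y\in\{0,1\}^k$. This is the square of an automaton of dimension $k+2$ with position-dependent weights. By the rectangle covering bound of Kaibel and Weltge (2015), an HMM with the same support needs at least $(3/2)^k$ states.

The closest work on cancellation is that of Bhattacharyya et al. (2026). They approximate the total variation distance between models that decompose along a common tree, such as two unconstrained HMMs. An ambiguous grammar supplies neither a common tree nor a unique decomposition of each word.

This article addresses the second question with no restriction on ambiguity. A single algorithm gives three results.

1. **Signed and quantum models.** For every fixed rational $p\ge0$, the likelihood problem has an FPRAS when $F=\|f\|^p$ and $f$ is given by rational matrices of arbitrary signs (Theorem 5).
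2. **Models known through queries.** Suppose that next-symbol probabilities are positive, and that changing the history before its last $r$ symbols changes their logarithms by at most $C/(r+1)$, for a known constant $C$. Then there is an FPRAS, whatever the architecture (Theorem 5). With decay $(r+1)^{-a}$ for any $a<1$, no polynomial number of queries suffices (Theorem 4).
3. **Conditioned models.** The total variation distance between two HMMs conditioned on the same grammar has an FPRAS, although their normalizing constants are #P-hard to compute (Theorem 6).

We use the architecture of Meel and de Colnet: samples are built bottom-up along canonical derivations, and the second moment is expanded over shared subtrees. Their algorithm keeps all strings at a node at the same rate. With cancellation, one exceptional substring may carry all the weight in some context, so the rates must depend on the string. We show that the right rates are the *sensitivities* of Langberg and Schulman (2010), and that adequate substitutes can be computed from the current sample alone.

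Section 1 describes grammars and models and isolates the one property of a model that we need. Section 2 presents and analyses the algorithm. Section 3 gives the hardness results and the approximation schemes.

## 1. Algebraic descriptions of grammars and models

Fix an alphabet $\Sigma$ and a length $L$. A *context* of an interval $[i,j]\subseteq[1,L]$ is a pair $(u,v)\in\Sigma^{i-1}\times\Sigma^{L-j}$. For a set $U$ of words, $F(U)=\sum_{w\in U}F(w)$. The norm $\|\cdot\|$ is Euclidean, and $0^0=0$. An FPRAS returns a value within a factor $1\pm\varepsilon$ of its target with probability at least $3/4$, in time polynomial in the input size and $1/\varepsilon$.

### 1.1 Context-free grammars

Let $G$ be in Chomsky form, with $n$ nonterminals and start symbol $S$. An *item* is a triple $I=(A,i,j)$, where $A$ is a nonterminal and $[i,j]$ is an interval. Its language $\mathcal L_I$ consists of the strings of length $j-i+1$ derived from $A$. There are at most $Q=nL^2$ items. The root item $(S,1,L)$ has language $\mathcal L=L_G\cap\Sigma^L$.

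A *pair* is a couple $(I,x)$ with $x\in\mathcal L_I$. Suppose $I=(A,i,j)$ with $i<j$. Order the choices of a rule $A\to BC$ and a position $k\in[i,j-1]$ once and for all. Take the first choice for which
$$x=yz,\qquad y\in\mathcal L_{(B,i,k)},\qquad z\in\mathcal L_{(C,k+1,j)}.$$
The pairs $((B,i,k),y)$ and $((C,k+1,j),z)$ are the *children* of $(I,x)$. The CYK algorithm finds them in polynomial time. A pair with $i=j$ has no children.

Let $\tau(I,x)$ consist of $(I,x)$ and its descendants. For $w\in\mathcal L$, we write $\tau(w)$ for this set at the root item. It has $2L-1$ elements.

### 1.2 Sequence models

• **Operator models.** An operator model of dimension $m$ consists of a vector $\alpha\in\mathbb Q^m$, matrices $M_{t,\sigma}\in\mathbb Q^{m\times m}$ for $t\le L$ and $\sigma\in\Sigma$, and a rational matrix $\Omega$ with $m$ rows. It computes
$$f(w)=\alpha^{T}M_{1,w_1}\cdots M_{L,w_L}\,\Omega .$$
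It is *scalar* if $\Omega$ has one column. Gaussian rational entries are handled by separating real and imaginary parts, which doubles $m$ and preserves $\|f(w)\|$.

HMMs, observable operator models and hidden quantum Markov models have $F=|f|$. In the quantum case the matrices act on vectorized density operators. Matrix product Born machines have $F=|f|^2$.

• **Models given by an oracle.** A function $\mu:\Sigma^L\to\mathbb Q_{>0}$ has *distortion at most $\kappa$* if
$$\mu(uxv)\,\mu(u'yv')\le\kappa\,\mu(uyv)\,\mu(u'xv')\tag{1}$$
for every interval, all strings $x,y$ on it and all its contexts $(u,v),(u',v')$. A constant function has distortion $1$.

The main example is a positive autoregressive model $\mu(w)=\prod_t g(w_t\mid w_1\cdots w_{t-1})$. A *next-symbol query* returns $g(\cdot\mid h)$ for a history $h$. The $r$-th *variation* is
$$\operatorname{var}_r=\max\,\bigl|\ln g(\sigma\mid h)-\ln g(\sigma\mid h')\bigr|,$$
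where the maximum is over letters $\sigma$ and histories $h,h'$ of equal length that share their last $r$ letters.

The following lemma is a form of the classical bounded distortion estimate (Bowen, 1975).

**Lemma 1.** *If $\sum_{r=0}^{L-1}\operatorname{var}_r\le V$, then $\mu$ has distortion at most $e^{4V}$.*

Both kinds of model have the following property.

**Definition.** A *selector of width $D$* for $F$ is a deterministic procedure. It receives an interval, a nonempty set $X$ of strings on that interval, and positive rational weights $c(x)$. It returns a nonempty set $T\subseteq X$ with $|T|\le D$ such that
$$c(x)F(uxv)\le D\sum_{y\in T}c(y)F(uyv)\tag{2}$$
for every $x\in X$ and every context $(u,v)$.

**Theorem 1.** *Fix a rational $p\ge0$. Let $f$ be an operator model of dimension $m$, and let $\mu$ have distortion at most $\kappa$. Then $F=\mu\,\|f\|^p$ has a selector of width*
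$$D=\bigl\lceil 2\kappa\, m^{2\max(p,1)}\bigr\rceil .$$
*Given an oracle for $\mu$, the selector runs in time polynomial in the sizes of its input, the model and the oracle's answers. It does not use $\alpha$ or $\Omega$, and it is valid for all real choices of them.*

Lemma 1 and Theorem 1 are proved in Appendix A.

## 2. The likelihood problem for weights that admit a selector

A selector ranks the strings of a weighted set $X$. Apply it to $X$ to obtain $T_1$, then to $X\setminus T_1$ to obtain $T_2$, and so on. The *layer* $k(x)$ is the index for which $x\in T_{k(x)}$. This peeling is borrowed from Varadarajan and Xiao (2012). Put $H=1+L\lceil\log_2|\Sigma|\rceil$.

**Lemma 2.** *For every $x\in X$ and every context,*
$$k(x)\,c(x)F(uxv)\le D\sum_{y\in X}c(y)F(uyv).\tag{3}$$
*Moreover, $\sum_{x\in X}1/k(x)\le DH$.*

*Proof.* The string $x$ is present when each of $T_1,\dots,T_{k(x)}$ is selected. These sets are disjoint, so adding the corresponding inequalities (2) gives (3). Each layer has at most $D$ strings and there are at most $|\Sigma|^L$ layers. The harmonic sum gives the second bound. ∎

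For $\varepsilon,\eta\in(0,1)$, set
$$N=\left\lceil\frac{36\,QD^3HL}{\varepsilon^2\eta^2}\right\rceil,\qquad N_{\max}=\frac{6\,QNDH}{\eta}.$$
The algorithm computes a function $W_I:\mathcal L_I\to\mathbb Q_{\ge0}$ for each item and stores only its nonzero values.

> **Algorithm 1: CFG-Sparsify.** Process the items $I$ in order of increasing interval length.
>
> 1. For $x\in\mathcal L_I$, let $c_I(x)$ be the product of $W_J(y)$ over the children $(J,y)$ of $(I,x)$. An empty product is $1$. The *candidates* are the strings with $c_I(x)>0$.
> 2. Compute the layers $k(x)$ of the candidates with weights $c_I$.
> 3. Let $q(x)$ be the least element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\min(1,N/k(x))$.
> 4. Keep each candidate independently with probability $q(x)$. Set $W_I(x)=c_I(x)/q(x)$ for kept strings, and $W_I(x)=0$ for all others.
> 5. If more than $N_{\max}$ strings were kept, abort and return $W=0$.
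>
> Return $W=W_{(S,1,L)}$.

The algorithm sees $F$ only through the selector. One run therefore serves all weights that share that selector.

**Theorem 2.** *Let $F$ be any weight function for which the selector is valid. Let $\theta:\mathcal L\to\mathbb R$ be fixed in advance, with $|\theta|\le F$. With probability at least $1-\eta$,*
$$\Bigl|\sum_{w\in\mathcal L}W(w)\theta(w)-\sum_{w\in\mathcal L}\theta(w)\Bigr|\le\varepsilon Z_F .$$

*Proof.* If $Z_F=0$, then $\theta=0$ and there is nothing to prove. Assume $Z_F>0$.

We have $q(x)\le2N/k(x)$. By Lemma 2, each item keeps at most $2NDH$ strings in expectation. Markov's inequality and a union bound show that the algorithm aborts with probability at most $\eta/3$. From now on we omit step 5.

**A guarded run.** For $x\in\mathcal L_I$, define the sensitivity
$$s_I(x)=\max_{(u,v)}\frac{F(uxv)}{\sum_{y\in\mathcal L_I}F(uyv)},$$
where $0/0=0$. Lemma 2, applied to all of $\mathcal L_I$ with unit weights, gives
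$$\sum_{x\in\mathcal L_I}s_I(x)\le D^2H.\tag{4}$$
Put
$$K=\frac{3QD^2H}{\eta},\qquad \Gamma=\frac{N}{DK}\ge\frac{12L}{\varepsilon^2\eta}.$$

Call $I$ *overloaded* if $\sum_x c_I(x)s_I(x)>K$. The *guarded run* follows Algorithm 1, except that it sets $q(x)=1$ for every candidate at an overloaded item. It is used only in the analysis. With the same random choices, the actual and guarded runs coincide unless the guarded run has an overloaded item. All expectations below refer to the guarded run.

If $I$ is not overloaded, then in every context
$$\sum_y c_I(y)F(uyv)\le K\sum_{y\in\mathcal L_I}F(uyv).$$
Combining this with (3) and maximizing over contexts gives $k(x)c_I(x)s_I(x)\le DK$. Hence every candidate, at every item of the guarded run, satisfies
$$q(x)\ge\min\bigl(1,\ \Gamma c_I(x)s_I(x)\bigr).\tag{5}$$

**Moments.** Call a pair $(I,x)$ *live* if $s_I(x)>0$, that is, if $F(uxv)>0$ in some context. The children of a live pair are live. A *front* is a set of live pairs with pairwise disjoint intervals. For a front $\mathcal C$, put
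$$W(\mathcal C)=\prod_{(I,x)\in\mathcal C}W_I(x),\qquad \tau(\mathcal C)=\bigcup_{(I,x)\in\mathcal C}\tau(I,x).$$
For a set $\mathcal T$ of live pairs, put
$$\beta(\mathcal T)=\sum_{\text{fronts }\mathcal A\subseteq\mathcal T}\ \prod_{(I,x)\in\mathcal A}\frac1{\Gamma s_I(x)} .$$
The empty front contributes $1$. We claim that any two fronts satisfy
$$1\le\mathbb E\bigl[W(\mathcal C)W(\mathcal C')\bigr]\le\beta\bigl(\tau(\mathcal C)\cap\tau(\mathcal C')\bigr).\tag{6}$$

This is clear if both fronts are empty. Otherwise, use induction on the last processed item $I$ that occurs in either front. Each front contains at most one pair with item $I$. Let $\mathcal C_\downarrow$ and $\mathcal C'_\downarrow$ be obtained by replacing that pair, when present, by its children. Condition on all random choices made before step 4 at $I$. This fixes $c_I$, $q$ and every factor belonging to another item. There are two cases.

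*Case 1: the fronts share no pair with item $I$.* The factors at $I$ are conditionally independent, and each $W_I(x)$ has conditional mean $c_I(x)$. The expectation in (6) therefore equals $\mathbb E[W(\mathcal C_\downarrow)W(\mathcal C'_\downarrow)]$. Both bounds follow by induction, since $\beta$ is monotone under inclusion.

*Case 2: the fronts share $(I,x)$.* Write $c=c_I(x)$ and $b=1/(\Gamma s_I(x))$. The conditional mean of $W_I(x)^2$ is $c^2/q(x)$ if $c>0$, and $0$ otherwise. By (5), it lies between $c^2$ and $c^2+bc$. The lower bound in (6) follows by induction. For the upper bound,
$$\mathbb E[W(\mathcal C)W(\mathcal C')]\le\mathbb E[W(\mathcal C_\downarrow)W(\mathcal C'_\downarrow)]+b\,\mathbb E\bigl[W(\mathcal C_\downarrow)W(\mathcal C'\setminus\{(I,x)\})\bigr].$$
Let $\mathcal T=\tau(\mathcal C)\cap\tau(\mathcal C')$. By induction, the first term is at most the contribution to $\beta(\mathcal T)$ of the fronts that omit $(I,x)$. Every pair in $\tau(\mathcal C'\setminus\{(I,x)\})$ has its interval disjoint from that of $I$. So, again by induction, the second term is at most the contribution of the fronts that contain $(I,x)$. This proves (6).

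Taking $\mathcal C'=\emptyset$ gives $\mathbb E\,W(\mathcal C)=1$. In particular, $\mathbb E\,c_I(x)=1$ for live pairs. By (4), Markov's inequality and a union bound, an overloaded item occurs with probability at most $QD^2H/K=\eta/3$.

**Exchanging substrings.** We next show that every front $\mathcal A=\{(I_1,x_1),\dots,(I_t,x_t)\}$ satisfies
$$\sum_{w'\in\mathcal L:\ \mathcal A\subseteq\tau(w')}F(w')\le Z_F\prod_{h=1}^t s_{I_h}(x_h).\tag{7}$$
Say that a derivation tree contains $(A,i,j)$ if it has a node labelled $A$ that spans exactly $[i,j]$. Let $U_0\subseteq\mathcal L$ be the set of words with some derivation tree containing all of $I_1,\dots,I_t$. Let $U_h$ consist of the words of $U_0$ that read $x_1,\dots,x_h$ on the intervals of $I_1,\dots,I_h$.

The intervals are disjoint, so the subtree at $I_h$ can be replaced without affecting the other items or their substrings. Thus $U_{h-1}$ is a disjoint union of sets $u\mathcal L_{I_h}v$, and $U_h$ contains exactly the word $ux_hv$ from each of them. It follows that $F(U_h)\le s_{I_h}(x_h)F(U_{h-1})$. The words summed in (7) lie in $U_t$, and $F(U_0)\le Z_F$. This proves (7).

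**The variance.** In the following sums, $w$ and $w'$ range over the words of $\mathcal L$ with positive weight. By (6) and (7),
$$
\begin{aligned}
\sum_{w,w'}F(w)F(w')\,\mathbb E[W(w)W(w')]
&\le\sum_wF(w)\sum_{\text{fronts }\mathcal A\subseteq\tau(w)}\Gamma^{-|\mathcal A|}Z_F\\
&\le Z_F^2\,(1+1/\Gamma)^{2L-1}.
\end{aligned}
$$
The estimator $\sum_wW(w)\theta(w)$ is unbiased. The lower bound in (6) says that all covariances of the variables $W(w)$ are nonnegative. Since $|\theta|\le F$,
$$\operatorname{Var}\sum_wW(w)\theta(w)\le\operatorname{Var}\sum_wW(w)F(w)\le\bigl(e^{2L/\Gamma}-1\bigr)Z_F^2\le\frac{\varepsilon^2\eta}{3}Z_F^2 .$$
By Chebyshev's inequality, the error exceeds $\varepsilon Z_F$ with probability at most $\eta/3$. Adding the probabilities of aborting and of overloading proves the theorem. ∎

• **Complexity.** The candidates at an item of length one are letters. At any other item, we try each rule, each split position and each couple of stored strings, and use CYK to check that they are the children of their concatenation. This takes at most $|G|LN_{\max}^2$ parses. The number of selector calls is at most the number of candidates.

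Each weight is a product of at most $2L-1$ powers of two, each at most $|\Sigma|^L$, so it has polynomially many bits. With a polynomial-time selector, every run takes time polynomial in the input size, $D$, $1/\varepsilon$ and $1/\eta$.

• **Note on sampling.** Suppose $Z_F>0$. Run the algorithm with $\varepsilon=\eta=\xi\le1/2$ and draw $w$ in proportion to $W(w)F(w)$. If all these values vanish, return a fixed word of $\mathcal L$.

For $E\subseteq\mathcal L$, apply Theorem 2 to $\theta=F$ and to $\theta=F\mathbf 1_E$. With probability at least $1-2\xi$, the chance of drawing a word of $E$ is within $2\xi/(1-\xi)$ of $F(E)/Z_F$. The output is therefore within total variation distance $6\xi$ of the distribution $F/Z_F$ on $\mathcal L$.

## 3. The likelihood problem beyond hidden Markov models

### 3.1 The hardness of the likelihood problem under weaker assumptions

Several natural relaxations of the hypotheses of Theorem 1 make approximation intractable.

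**Theorem 3.** *Unless $\mathrm{NP}=\mathrm{RP}$, none of the following has an FPRAS:*

1. *$\sum_{w\in\{0,1\}^L}\max(f(w),0)$, for scalar operator models of dimension $3$;*
2. *$\sum_{w\in\{0,1\}^L}|f(w)|^p$, for scalar operator models, when $p$ is part of the input in unary;*
3. *the probability of $L_G\cap\Sigma^L$ under a stochastic CFG, even if both grammars are unambiguous.*

For models known through queries, the lower bound is unconditional.

**Theorem 4.** *Let $1\ge\gamma_0\ge\dots\ge\gamma_{L-1}\ge0$ be rationals with sum $V\ge9$. There is an unambiguous grammar $G$ of size $O(L)$ over $\{0,1\}$ with the following property. Suppose a randomized algorithm estimates $\mu(\mathcal L)$ within a factor $2$, with probability at least $3/4$, for every positive autoregressive model satisfying $\operatorname{var}_r\le\gamma_r$ for all $r$. Then it makes at least $2^{V/3-4}$ next-symbol queries in the worst case.*

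Both theorems are proved in Appendix B.

### 3.2 Approximation schemes for arbitrary grammars

**Theorem 5.** *Fix a rational $p\ge0$. Suppose we are given a CFG $G$, a length $L$ in unary, an operator model $f$, an oracle for a positive function $\mu$, and an integer $\kappa$ bounding the distortion of $\mu$. Then*
$$Z=\sum_{w\in L_G\cap\Sigma^L}\mu(w)\,\|f(w)\|^p$$
*can be approximated within a factor $1\pm\varepsilon$ with probability at least $3/4$. The time is polynomial in the input size, the length of the oracle's answers, $\kappa$ and $1/\varepsilon$. If $Z>0$, the corresponding distribution can be sampled to within total variation distance $\varepsilon$ under the same time bound.*

*Proof.* Run Algorithm 1 with the selector of Theorem 1, accuracy $\varepsilon/3$ and $\eta=1/4$. For each kept word, compute $\mu(w)$ and $\|f(w)\|^2$ exactly, and from them compute $F(w)$ with relative error at most $\varepsilon/3$. Return the $W$-weighted sum. Theorem 2 with $\theta=F$ gives the guarantee.

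For sampling, use the note of Section 2 with $\xi$ a small constant multiple of $\varepsilon$. Rounding the drawing probabilities adds an error $O(\xi)$. ∎

Taking $\mu=1$ gives the FPRAS for signed and quantum models.

Taking $f=1$ and using Lemma 1 handles autoregressive models, with a number of queries polynomial in $|G|$, $|\Sigma|$, $L$, $1/\varepsilon$ and $e^V$. Together with Theorem 4, this gives an exact threshold. Fix a nonincreasing rational sequence $(\gamma_r)$ in $[0,1]$, and consider all positive models with $\operatorname{var}_r\le\gamma_r$. Polynomially many queries suffice for this class **if and only if**
$$\sum_{r<L}\gamma_r=O(\log L).$$

Our last result concerns two models conditioned on the same grammar. Their distance may be exponentially small, in which case separate estimates of the two normalizing constants are far too coarse. Theorem 2 allows signed tests, and this lets the errors cancel.

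**Theorem 6.** *Let $f_1,f_2$ be scalar operator models that are nonnegative on $\Sigma^L$, for example HMMs with rational parameters. Let $G$ be a CFG such that $Z_i=f_i(\mathcal L)>0$ for $i=1,2$. There is an FPRAS for*
$$\frac12\sum_{w\in\mathcal L}\left|\frac{f_1(w)}{Z_1}-\frac{f_2(w)}{Z_2}\right| .$$

The proof is in Appendix C.

## Conclusion

Approximate inference under an arbitrary context-free constraint is tractable whenever a few efficiently chosen substrings dominate any weighted list in every context. Operator models have this property regardless of signs. So do positive autoregressive models whose summed variations are logarithmic, and that bound is optimal in the query model.

Our algorithm is randomized, and we have not tried to lower the degree of its running time. The variation hypothesis is a worst-case condition, and we do not claim that trained networks satisfy it. We leave open whether the total variation distance between two arbitrary stochastic CFGs at a given length has an FPRAS. Such grammars can test for palindromes, so they need not admit selectors of polynomial width.

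## References

- M. Arenas, L. A. Croquevielle, R. Jayaram and C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *Journal of the ACM*, 2021.
- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.
- A. Bhattacharyya, G. Cormode, Y. Fu and K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.
- R. Bowen. *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Springer, 1975.
- I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J. I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. *NeurIPS*, 2019.
- V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk and S. Mahaney. A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*, 1997.
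- H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation*, 2000.
- V. Kaibel and S. Weltge. A short proof that the extension complexity of the correlation polytope grows exponentially. *Discrete & Computational Geometry*, 2015.
- M. Langberg and L. J. Schulman. Universal ε-approximators for integrals. *SODA*, 2010.
- R. Marzouk and C. de la Higuera. Marginal inference queries in hidden Markov models under context-free grammar constraints. arXiv preprint, 2022.
- K. S. Meel and A. de Colnet. #CFG and #DNNF admit FPRAS. *SODA*, 2026. arXiv:2406.18224.
- K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.
- *A simple unbiased estimator for #CFG and #DNNF*. arXiv:2612.23540, 2026.
- *Towards a faster FPRAS for #CFG*. arXiv:2612.27744, 2026.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Expand
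$$\ln\mu(uxv)+\ln\mu(u'yv')-\ln\mu(uyv)-\ln\mu(u'xv')$$
position by position, where the interval is $[i,j]$. The terms at positions before $i$ cancel.

At a position $i+r\le j$, compare $uxv$ with $u'xv'$, and $u'yv'$ with $uyv$. In each comparison the current letter and the preceding $r$ letters agree. The contribution is thus at most $2\operatorname{var}_r$.

At a position $j+1+r$, compare $uxv$ with $uyv$, and $u'yv'$ with $u'xv'$. The contribution is again at most $2\operatorname{var}_r$. The total is at most $4V$. ∎

*Proof of Theorem 1.* We use a weighted form of the exchange procedure for barycentric spanners (Awerbuch and Kleinberg, 2008). Let the interval be $[i,j]$, fix one context $(u_0,v_0)$, and put $d=m^2$. For $x=x_i\cdots x_j\in X$, define
$$\varphi(x)=\operatorname{vec}(M_{i,x_i}\cdots M_{j,x_j})\in\mathbb Q^d,\qquad \hat c(x)=c(x)\,\mu(u_0xv_0).$$
For a fixed context, $f(uxv)$ is a linear function of $\varphi(x)$, whatever $\alpha$ and $\Omega$ are. If all the vectors $\varphi(x)$ vanish, return any singleton.

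Otherwise, choose $T\subseteq X$ whose vectors form a basis of the span of $\varphi(X)$. Write $\varphi(x)=\sum_{y\in T}\lambda_{xy}\varphi(y)$. While there are $x\in X$ and $y\in T$ with
$$\hat c(x)|\lambda_{xy}|^p>2\hat c(y),\tag{8}$$
replace $y$ by $x$ and recompute the coefficients. Inequality (8) forces $\lambda_{xy}\ne0$, also when $p=0$, so $T$ remains a basis. The test is made exactly by raising both sides to the denominator of $p$.

To bound the number of exchanges, fix $|T|$ coordinates on which the projection of the span is injective. Let $\det T$ be the determinant of the projected basis. Each exchange more than doubles
$$|\det T|^p\prod_{y\in T}\hat c(y).$$
The numbers $\det T$ and $\hat c(y)$ are nonzero rationals of polynomial bit length. The logarithm of this quantity is therefore polynomially bounded in absolute value, and the procedure stops after polynomially many exchanges. Return the final $T$, which has at most $d\le D$ elements.

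Now fix $x\in X$ and a context with $f(uxv)\ne0$. By linearity and the triangle inequality, some $y\in T$ satisfies
$$0<\|f(uxv)\|\le d\,|\lambda_{xy}|\,\|f(uyv)\|.$$
Since (8) fails,
$$\hat c(x)\|f(uxv)\|^p\le2d^p\,\hat c(y)\|f(uyv)\|^p .$$
Inequality (1) gives
$$\frac{\mu(uxv)}{\mu(u_0xv_0)}\le\kappa\,\frac{\mu(uyv)}{\mu(u_0yv_0)} .$$
Multiplying the last two inequalities yields $c(x)F(uxv)\le2\kappa d^p\,c(y)F(uyv)$, which implies (2). If $f(uxv)=0$, then (2) is immediate. ∎

## Appendix B. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* In each case an FPRAS would put an NP-hard problem in BPP, which implies $\mathrm{NP}=\mathrm{RP}$.

(1) Take a Subset Sum instance with integers $a_1,\dots,a_L$ and target $b$. Let $s$ be the running sum of the numbers $a_tw_t$. For each position and letter, the update of $(1,s,s^2)$ is linear. Hence
$$f(w)=1-2\Bigl(\sum_t a_tw_t-b\Bigr)^2$$
is an operator model of dimension $3$. It equals $1$ on solutions and is negative elsewhere. The sum is therefore positive exactly when a solution exists.

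(2) Given a graph on $L$ vertices, let $f(w)$ be the size of the cut defined by $w$. This is an operator model of dimension $L+2$: it stores the constant $1$, the letters read so far and the current cut size.

Let $2\le b\le L^2$ and $p=(L+3)L^2$. If some cut has size at least $b$, the sum is at least $b^p$. Otherwise it is at most $2^L(b-1)^p\le b^p/8$. A factor-$2$ estimate thus decides Max Cut.

(3) It is NP-hard to decide whether two unambiguous CFGs share a word of length at most $L$ (Marzouk and de la Higuera, 2022, Appendix B). Give every rule of the first grammar positive probability, and use the second as the constraint. A common word exists exactly when the likelihood is positive at one of these lengths. ∎

*Proof of Theorem 4.* Let $\ell=\lfloor V/3\rfloor-2\ge1$, and let $G$ generate $\{0,1\}^\ell1^{L-\ell}$. Under the uniform model $\mu_0$, the likelihood is $Z_0=2^{-(L-\ell)}$.

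For $z\in\{0,1\}^\ell$, define $\mu_z$ as follows. At a position $t>\ell$, if the history begins with $z$, the letter $1$ has probability $(1+\gamma_{t-1}/2)/2$. In all other cases both letters have probability $1/2$.

Two distinct histories of length $t-1$ can share their last $r$ letters only if $r<t-1$. Their next-symbol log-probabilities differ by at most $\gamma_{t-1}\le\gamma_r$. So $\mu_z$ satisfies the variation bounds.

Using $1+\delta\ge2^\delta$ for $\delta\in[0,1]$, and $V\ge3\ell+6$, we get
$$\frac{\mu_z(\mathcal L)}{Z_0}\ge2^{-\ell}\prod_{r=\ell}^{L-1}\Bigl(1+\frac{\gamma_r}2\Bigr)\ge2^{-\ell+(V-\ell)/2}\ge8 .$$
The algorithm therefore outputs at most $2Z_0$ with probability at least $3/4$ on $\mu_0$, and with probability at most $1/4$ on each $\mu_z$.

Choose $z$ uniformly, and run the algorithm on $\mu_0$ and $\mu_z$ with the same random bits. The runs agree unless the run on $\mu_0$ queries a history beginning with $z$. With at most $q$ queries, this has probability at most $q2^{-\ell}$. Hence $q\ge2^{\ell-1}\ge2^{V/3-4}$. ∎

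## Appendix C. Proof of Theorem 6

Put
$$\bar f_i=f_i/Z_i,\qquad h=\bar f_1-\bar f_2,\qquad \Delta=\sum_{w\in\mathcal L}|h(w)|.$$
Note that $\sum_{w\in\mathcal L}h(w)=0$. The functions $\bar f_1$, $\bar f_2$ and $h$ are all computed by the block-diagonal sums of the matrices of the two models, with suitable boundary vectors. We do not know these vectors, but the selector of Theorem 1 does not use them. With $p=1$ and $\mu=1$, one selector is valid for $\bar f_1$, $\bar f_2$ and $|h|$.

Run Algorithm 1 once, with accuracy $\xi=\varepsilon/4$ and $\eta=1/16$. Compute
$$\hat Z_i=\sum_wW(w)f_i(w),\qquad \hat\Delta=\sum_wW(w)\left|\frac{f_1(w)}{\hat Z_1}-\frac{f_2(w)}{\hat Z_2}\right|,$$
and return $\hat\Delta/2$. If some $\hat Z_i$ is zero, return $0$.

Let $a_i=\hat Z_i/Z_i$. Apply Theorem 2 with $(F,\theta)$ equal in turn to $(\bar f_1,\bar f_1)$, $(\bar f_2,\bar f_2)$, $(|h|,|h|)$ and $(|h|,h)$. With probability at least $3/4$, all of the following hold:
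$$|a_1-1|\le\xi,\qquad|a_2-1|\le\xi,\qquad\Bigl|\sum_wW(w)|h(w)|-\Delta\Bigr|\le\xi\Delta,\qquad|a_1-a_2|\le\xi\Delta .$$
The last inequality uses $a_1-a_2=\sum_wW(w)h(w)$. Now
$$\frac{f_1}{\hat Z_1}-\frac{f_2}{\hat Z_2}=\frac h{a_1}+\frac{a_2-a_1}{a_1a_2}\,\bar f_2 .$$
The $W$-weighted sum of the absolute values of the last term is $|a_1-a_2|/a_1\le\xi\Delta/a_1$. The triangle inequality then gives
$$\frac{1-2\xi}{1+\xi}\,\Delta\le\hat\Delta\le\frac{1+2\xi}{1-\xi}\,\Delta .$$
Since $\xi=\varepsilon/4\le1/4$, the estimate $\hat\Delta$ lies between $(1-\varepsilon)\Delta$ and $(1+\varepsilon)\Delta$. This includes the case $\Delta=0$. ∎
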